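# A Short Proof and a Correction of the Augmented Duality Gap Criterion for Bicriteria Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bicriteria program with continuous objectives and a compact feasible set, TenHuisen and Wiecek related connectedness of the weakly nondominated set, in an order-theoretic sense, to augmented duality gaps and to a quadratic Lagrangian dual. We give a short, derivative-free proof by comparing the lower envelope function with its running minimum. Connectedness always excludes augmented gaps. The converse is false as originally stated. It holds when the retained objective is minimized at a single outcome, and we find the exact additional condition needed in general.

**Key words:** Bicriteria, nonconvex, Lagrangian duality, lower envelope, connectedness, augmented duality gap.

## 1. Introduction

The nondominated set of a nonconvex bicriteria program may have several pieces, and linear scalarizations may miss much of it. Naccache (1978) and Warburton (1983) obtained connectedness results under convexity and quasiconcavity assumptions. TenHuisen and Wiecek (1997), cited below as TW, proposed instead to detect disconnectedness by duality. They combined the ε-constraint problem (see Haimes and Chankong, 1983), the lower envelope of Martein (1988), and a quadratic Lagrange function.

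We take the main result of TW to be its connectedness criterion, which has two parts. Let $y^i$ be the least value of the constrained objective among the minimizers of the retained objective. Theorem 5.1 of TW states that the weakly nondominated set is connected if and only if no augmented duality gap occurs for $\varepsilon\le y^i$. Theorem 5.2 of TW states that connectedness makes the primal and quadratic dual values equal for $\varepsilon\le y^i$, provided that the envelope is differentiable near $\varepsilon$. The latter rests on a theory of supporting parabolas, which begins with a six-case mean value argument. We know of no other published proof of the criterion.

The analytic facts behind that theory are classical. Rockafellar (1974) studied the closing of duality gaps by quadratic augmentation, and the attainment of the dual value. The passage from local to global quadratic support appears in Rockafellar and Wets (1998, Theorem 11.61) and, in general form, in Dolgopolik (2017, Proposition 3). Peng *et al.* (2026) treat related questions for the sharp Lagrangian. Our Theorem 3.1 and Lemma 4.1 are elementary instances of this body of work. We prove them directly and claim no novelty for them.

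The simplification offered here is to read every condition in the criterion from one set: the set where the envelope exceeds its running minimum. The proof then needs one compactness argument and one chord. It uses no derivatives, no supporting parabolas, and no attainment of the dual value.

This approach also exposes an error. The "if" direction of Theorem 5.1 of TW is false as printed, even for polynomials on an interval, so it cannot be proved at its stated strength. We prove the "only if" direction in full, the "if" direction when the retained objective is minimized at a single outcome, and a corrected equivalence for all programs with continuous objectives on a compact set. Theorem 5.2 of TW is obtained without differentiability, at every attained level $\varepsilon\le y^i$.

Section 2 fixes the notation. Section 3 reproves the approachability theorem of TW and is not needed for the criterion. Section 4 computes the dual values, and Section 5 proves the main theorem. Section 6 contains two examples, including the counterexample, and Section 7 concludes.

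## 2. Formulations and Definitions

Let $X\subseteq R^n$ be nonempty and compact, and let $f_1,f_2$ be continuous on $X$. The program is

$$\text{BCP:}\quad \text{minimize }\{f_1(x),f_2(x)\}\quad\text{subject to } x\in X.$$

Fix the index $i$ of the retained objective, and let $j$ be the other index. We work with the compact sets

$$Y:=\{(f_j(x),f_i(x)):x\in X\},\qquad D:=f_j(X).$$

DEFINITION 2.1. A point $(y,z)\in Y$ is *weakly nondominated* if no $(u,w)\in Y$ has $u<y$ and $w<z$. These points form the set $Y_{WE}$.

DEFINITION 2.2. The *lower envelope function* is $e(y):=\min\{z:(y,z)\in Y\}$ for $y\in D$. We put $e(y):=+\infty$ for $y\notin D$.

Let $m:=\min_X f_i$ and

$$\alpha:=\min D,\qquad \beta:=\min\{y:(y,m)\in Y\},\qquad \gamma:=\max\{y:(y,m)\in Y\}.$$

Thus $\beta$ is the number $y^i$ of TW, and $\beta=\gamma$ means that $f_i$ is minimized at a single outcome.

The parameter $\varepsilon$ ranges over $[\min D,\max D]$. The ε-constraint problem $P(\varepsilon)$ minimizes $f_i$ on $X$ subject to $f_j\le\varepsilon$. Its value and that of its classical Lagrangian dual are

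$$p(\varepsilon):=\min\{z:(y,z)\in Y,\ y\le\varepsilon\},\qquad d(\varepsilon):=\sup_{\lambda\ge0}\ \min_{(y,z)\in Y}\,[z+\lambda(y-\varepsilon)].$$

Hence $p$ is the running minimum of $e$, and $p\le e$. A *duality gap* exists at $\varepsilon$ if $d(\varepsilon)<p(\varepsilon)$.

## 3. Approachability

A function $q$ *supports* $Y$ at $(y^*,z^*)\in Y$ if $q(y^*)=z^*$ and $q\le e$ on $D$. A feasible point is *$q_i$-approachable* if a strictly concave quadratic supports $Y$ at its outcome. The following statement contains Theorem 3.2 of TW.

THEOREM 3.1. *Let $e$ be differentiable on an open interval $V\subseteq D$ containing $y^*$, and put $s:=e'(y^*)$. Suppose that $(e'(\xi)-s)/(\xi-y^*)$ is bounded below for $\xi\ne y^*$ near $y^*$, as it is when $e''(y^*)$ exists and exceeds $-\infty$. Then*

$$q(y):=e(y^*)+s(y-y^*)-a(y-y^*)^2$$

*supports $Y$ at $(y^*,e(y^*))$ for all sufficiently large finite $a$.*

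*Proof.* Support means precisely that

$$a\ \ge\ R(y):=\frac{e(y^*)+s(y-y^*)-e(y)}{(y-y^*)^2}\qquad\text{for all } y\in D\setminus\{y^*\}. \tag{1}$$

For $y\in V\setminus\{y^*\}$, the mean value theorem gives $\xi$ strictly between $y^*$ and $y$ with

$$R(y)=-\frac{e'(\xi)-s}{\xi-y^*}\cdot\frac{\xi-y^*}{y-y^*}.$$

The last factor lies in $(0,1)$, so $R$ is bounded above on some set $0<|y-y^*|<\delta$. Elsewhere on $D\setminus\{y^*\}$, the denominator in (1) is at least $\delta^2$, and the numerator is bounded because $Y$ is compact. ■

REMARK 3.1. Theorem 3.1 of TW assumes only differentiability but allows $a=+\infty$. The degenerate parabola equals $e(y^*)$ at $y^*$ and $-\infty$ elsewhere, so it supports $Y$ at $(y^*,e(y^*))$ by definition. All multipliers below are finite.

## 4. A Quadratic Lagrangian Approach

The quadratic dual $QLD(\varepsilon)$ of TW has the value

$$\theta(\varepsilon):=\sup_{a>0,\ b\in R}\Theta(a,b,\varepsilon),\qquad \Theta(a,b,\varepsilon):=\min_{(y,z)\in Y}\,[z+a(y-\varepsilon)^2+b(y-\varepsilon)].$$

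The next lemma is the classical convergence of the quadratic penalty method.

LEMMA 4.1. *For every $\varepsilon$, we have $\theta(\varepsilon)=\sup_{a>0}\Theta(a,0,\varepsilon)=e(\varepsilon)$.*

*Proof.* If $\varepsilon\in D$, evaluation at $(\varepsilon,e(\varepsilon))$ gives $\Theta(a,b,\varepsilon)\le e(\varepsilon)$. This inequality is trivial if $\varepsilon\notin D$.

Now take a real $t<e(\varepsilon)$. The open sets $\{(y,z):z+a(y-\varepsilon)^2>t\}$ increase with $a>0$. They cover $Y$, because each point of $Y$ has either $y\ne\varepsilon$ or $z\ge e(\varepsilon)>t$. By compactness one of them contains $Y$, and for that $a$ we have $\Theta(a,0,\varepsilon)>t$. ■

In particular, $p(\varepsilon)\le\theta(\varepsilon)$, which is Theorem 4.2 of TW without its smoothness assumption.

## 5. Augmented Duality Gap

We restate Definitions 5.1 and 5.2 of TW in the outcome space.

DEFINITION 5.1. A duality gap at $\varepsilon$ is *augmented* if $e(u)<e(y)$ for some $u,y\in D$ with $u<y\le\varepsilon$.

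DEFINITION 5.2. The set $Y_{WE}$ is *disconnected* if some $y\in D$ with $(y,e(y))\notin Y_{WE}$ lies strictly between the first coordinates of two points of $Y_{WE}$. Otherwise it is *connected*.

Both notions are governed by the set

$$B:=\{y\in D: p(y)<e(y)\}.$$

LEMMA 5.1. *For $y\in D$, each of the following is equivalent to $y\in B$:*

i. $(y,e(y))\notin Y_{WE}$;

ii. *$e(u)<e(y)$ for some $u\in D$ with $u<y$;*

iii. $p(y)\ne\theta(y)$.

*Proof.* Membership in $B$ means that some $(u,w)\in Y$ has $u\le y$ and $w<e(y)$. The definition of $e(y)$ rules out $u=y$, so this is (i). Lowering $w$ to $e(u)$ shows that it is also (ii). The equivalence with (iii) follows from $p\le e=\theta$. ■

LEMMA 5.2. *There is a duality gap at every $\varepsilon\in B$ with $\varepsilon\le\beta$.*

*Proof.* Since $p(\beta)=e(\beta)=m$, we have $\varepsilon<\beta$, and therefore $m<p(\varepsilon)$. Choose $(u,p(\varepsilon))\in Y$ with $u\le\varepsilon$. Since $p(\varepsilon)<e(\varepsilon)$, we have $u<\varepsilon$. Thus $\varepsilon=(1-t)u+t\beta$ with $0<t<1$.

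Average the values of $z+\lambda(y-\varepsilon)$ at $(u,p(\varepsilon))$ and $(\beta,m)$, with weights $1-t$ and $t$. The terms in $\lambda$ cancel, and a minimum is at most an average. Hence

$$d(\varepsilon)\le(1-t)p(\varepsilon)+tm<p(\varepsilon).\qquad ■$$

We can now prove the main theorem.

THEOREM 5.1. *The following statements are equivalent.*

(a) *$Y_{WE}$ is connected in the sense of Definition 5.2.*

(b) *$p(\varepsilon)=\theta(\varepsilon)$ for every $\varepsilon\in D$ with $\varepsilon\le\gamma$.*

(c) *There is no augmented duality gap for any $\varepsilon\le\beta$, and $e=m$ on $D\cap[\beta,\gamma]$.*

*Proof.* We show that each statement says

$$B\cap[\alpha,\gamma]=\emptyset. \tag{2}$$

(a) The leftmost envelope point $(\alpha,e(\alpha))$ and the lowest point $(\gamma,m)$ are weakly nondominated. Every point of $Y$ to the right of $\gamma$ lies strictly higher than $(\gamma,m)$, and so is not in $Y_{WE}$. Thus $\alpha$ and $\gamma$ are the extreme first coordinates of $Y_{WE}$. By Lemma 5.1(i), neither belongs to $B$, and $Y_{WE}$ is disconnected exactly when $B$ meets $(\alpha,\gamma)$.

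(b) This is (2) by Lemma 5.1(iii).

(c) By Lemma 5.1(ii), a gap at $\varepsilon$ is augmented exactly when $B$ meets $[\alpha,\varepsilon]$. By Lemma 5.2, a gap does exist at each point of $B\cap[\alpha,\beta]$. So the first condition in (c) says that $B$ misses $[\alpha,\beta]$. Since $p=m$ on $[\beta,\gamma]$, the second says that $B$ misses $[\beta,\gamma]$. ■

COROLLARY 5.1. *If $Y_{WE}$ is connected, then no augmented duality gap occurs for $\varepsilon\le y^i$, and $P(\varepsilon)$ and $QLD(\varepsilon)$ have equal values for every $\varepsilon\in D$ with $\varepsilon\le y^i$. If $f_i$ is minimized at a single outcome, then each of these two conclusions implies connectedness.*

*Proof.* We have $y^i=\beta\le\gamma$. When $\beta=\gamma$, the second condition in (c) holds automatically. ■

This contains Theorem 5.2 of TW, whose smoothness hypothesis forces $\varepsilon\in D$. The restriction to $D$ is necessary, since $\theta=+\infty$ outside $D$.

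REMARK 5.1. Definition 5.2 is weaker than topological connectedness, as $Y=\{(0,1),(1,0)\}$ shows. However, if $y\in B\cap(\alpha,\gamma)$, then the vertical line through $y$ misses $Y_{WE}$ and separates it. Topological connectedness therefore also implies (b) and (c).

The remaining theorem of Section 5 of TW follows from the same lemmas. Let $x^*$ solve $P(\varepsilon)$, and put $\varepsilon^*:=f_j(x^*)$. The problem $AQLD(\varepsilon)$ maximizes

$$\Psi(a,b,\varepsilon):=b^2/(4a)+\Theta(a,b,\varepsilon)$$

over $a>0$ and $b\in R$, subject to $v:=\varepsilon-b/(2a)\in[\varepsilon^*,\varepsilon]$.

THEOREM 5.2. *The value of $AQLD(\varepsilon)$ is $\sup\{e(v):\varepsilon^*\le v\le\varepsilon\}$. If this value is finite and exceeds $p(\varepsilon)$, then any duality gap at $\varepsilon$ is augmented.*

*Proof.* Completing the square gives $\Psi(a,b,\varepsilon)=\Theta(a,0,v)$, so Lemma 4.1 yields the value. Under the stated hypothesis, some $v\in[\varepsilon^*,\varepsilon]$ satisfies

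$$p(v)=p(\varepsilon)<e(v)<\infty.$$

Hence $v\in B$, and Lemma 5.1(ii) applies. ■

An attained value is finite, so this contains Theorem 5.3 of TW.

## 6. Examples

EXAMPLE 6.1. In the example of TW, $e(y)=-y^3-3y^2-2y+2$ on $D=[-3,1]$, and $\beta=\gamma=1$. With $y_0=-1-1/\sqrt3$ and $y_1=-1+2/\sqrt3$, we have

$$e(y)-e(y_0)=-(y-y_0)^2(y-y_1).$$

Since $e$ decreases on $[-3,y_0]$ and on $[y_1,1]$, it follows that $B=(y_0,y_1)$. Thus $Y_{WE}$ is disconnected, and $p<\theta$ exactly on this interval. At $y^*=0$ the quotient in (1) is $R(y)=y+3$, which gives the threshold $a\ge4$ reported in TW.

EXAMPLE 6.2. Let

$$X=[-2,1],\qquad f_j(x)=x,\qquad f_i(x)=(x^2-1)^2.$$

Then $e(y)=(y^2-1)^2$, $y^i=\beta=-1$, and $\gamma=1$. The envelope is strictly decreasing on $[-2,-1]$, so no augmented duality gap exists for any $\varepsilon\le y^i$. Nevertheless,

$$Y_{WE}=\{(y,e(y)):-2\le y\le-1\}\cup\{(1,0)\}$$

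is disconnected, both topologically and by Definition 5.2 with $y=0$. This refutes the "if" direction of Theorem 5.1 of TW. The proof given there selects a dominated envelope point without checking that its first coordinate is at most $y^i$.

Enlarging the range of $\varepsilon$ does not repair the statement. For $\varepsilon\ge\beta$, weak duality and the choice $\lambda=0$ give $d(\varepsilon)=p(\varepsilon)=m$, so there is no gap. Condition (b) of our Theorem 5.1 does detect the break, since $p(0)=0<1=\theta(0)$.

## 7. Conclusions

For continuous objectives on a compact set, the primal and quadratic dual values are the running minimum of the envelope and the envelope itself. The attained levels at which they differ are those whose envelope point is not weakly nondominated. Below $\beta$, such levels produce augmented duality gaps. Between $\beta$ and $\gamma$, they disconnect $Y_{WE}$ without producing any classical gap. These observations give the criterion of TenHuisen and Wiecek together with its correction.

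The argument uses the linear order of the values of $f_j$. An extension to three or more objectives would first require a substitute for Definition 5.2.
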